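# A SHORT CONVERGENCE PROOF FOR THE CYCLIC INCREMENTAL AGGREGATED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Blatt, Hero, and Gauchman for the cyclic incremental aggregated gradient method. The descent inequality is applied once to each stored gradient, over the whole period in which it is used, and the resulting inequalities telescope. Suppose that the component gradients are Lipschitz continuous with constants summing to $K$, that the objective is bounded below, and that the constant step size satisfies $\mu K<2$. Then the gradient of the objective tends to zero along the iterates. The iterates converge under a unimodality assumption, and they converge linearly when the components are quadratic with a positive definite sum. For every number of components, the constant 2 cannot be increased.

## 1. Introduction.

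Let $f_1,\dots,f_L:\mathbb R^p\to\mathbb R$ be continuously differentiable. This note concerns the problem

$$
\text{minimize}\quad f(x)=\sum_{l=1}^L f_l(x),\qquad x\in\mathbb R^p. \tag{1.1}
$$

The incremental aggregated gradient (IAG) method of Blatt, Hero, and Gauchman [3] stores one gradient for each component and refreshes the stored gradients in cyclic order. From arbitrary points $x^1,\dots,x^L$ and a step size $\mu>0$, it computes

$$
x^{k+1}=x^k-\frac{\mu}{L}\,d^k,\qquad d^k=\sum_{j=k-L+1}^{k}\nabla f_{(j)_L}(x^j),\qquad k\ge L, \tag{1.2}
$$

where $(j)_L\in\{1,\dots,L\}$ is congruent to $j$ modulo $L$.

The main theorem of [3], Proposition 2.7 there, states that $x^k$ converges to the minimizer when $\mu$ is below an explicit threshold. It assumes bounded and Lipschitz component gradients, a positive definite Hessian at the minimizer, and a unimodality condition. Its proof repeatedly improves a bound on the error $d^k-\nabla f(x^k)$. Linear convergence for quadratic components is proved separately, by eigenvalue perturbation.

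Later work weakened the assumptions and shortened the analysis. Tseng and Yun [8] removed the bound on the gradients. Gürbüzbalaban, Ozdaglar, and Parrilo [4] obtained an explicit linear rate for strongly convex $f$. The shortest arguments we know that cover nonconvex $f$ are those of Peng, Zhang, and Zhang [6], Sun, Sun, Li, and Liao [7], and Zhu, Heath, and Mitra [9]. All three estimate the change of $f$ over one iteration. For example, write $s^k=x^{k+1}-x^k$, and let $K$ be the sum of the Lipschitz constants of the $\nabla f_l$. Specialized to (1.2), the proof in [7] starts from

$$
f(x^{k+1})-f(x^k)\le-\Big(\frac L\mu-\frac K2\Big)\|s^k\|^2+\big(\nabla f(x^k)-d^k\big)'s^k. \tag{1.3}
$$

Three further stages dispose of the last term. The gradient error is bounded by the preceding $L-1$ steps, the resulting products are split by Young's inequality, and the overlapping groups of past steps are absorbed into a weighted Lyapunov function. This gives $\nabla f(x^k)\to0$ when $\mu K<2L/(2L-1)$.

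The proof below never produces the last term of (1.3). It follows each component from one evaluation of its gradient to the next. The stored gradient is exact at the start of that period, which is the only place where the descent inequality needs it. Successive periods of a component do not overlap, so the inequalities can simply be added. In comparison with the argument just described, (a) one use of the Cauchy–Schwarz inequality replaces the three stages, (b) there is no auxiliary function or parameter to choose, and (c) the step size range grows to $\mu K<2$, which is the best possible condition in terms of $K$ (Remark 2).

The ingredients have precedents. Quadratic upper bounds on the components, based at the points where their gradients were stored, underlie Mairal's incremental method [5], and they are applied to IAG in [1, 6]. The closest argument is [6, (16)–(18)], which also combines them with the Cauchy–Schwarz inequality. There they are applied at every iteration, so a matching lower bound on each component is needed and overlapping delay terms remain. What appears to be new here is their use only once per stored gradient, together with the resulting step size range. Convergence for sufficiently small steps is already known in greater generality: [6, 7, 8] allow a nonsmooth term and arbitrary bounded delays, which we do not treat.

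## 2. Convergence Analysis.

We first treat components with Lipschitz gradients and then deduce the quadratic case. No result of [3] is used. Norms are Euclidean, and a prime denotes transposition.

It is convenient to sort the terms of $d^k$ by component. The gradient of $f_l$ is evaluated at the times $l,\ l+L,\ l+2L,\dots$. For $k\ge l$, let $g_l^k=\nabla f_l(x^j)$, where $j$ is the last of these times with $j\le k$. Put $s^k=x^{k+1}-x^k$ for all $k\ge1$. Then (1.2) reads

$$
\sum_{l=1}^L g_l^k=d^k=-\frac L\mu\,s^k,\qquad k\ge L. \tag{2.1}
$$

### 2.1. Case I: Lipschitz Gradients.

**Assumption 1.** *There are constants $K_l\ge0$ such that $\|\nabla f_l(x)-\nabla f_l(y)\|\le K_l\|x-y\|$ for all $x,y\in\mathbb R^p$ and $l=1,\dots,L$.*

Set $K=K_1+\dots+K_L$. Integrating $\nabla f_l$ along the segment from $x$ to $y$ gives the usual descent inequality [2, Prop. A.24]:

$$
f_l(y)-f_l(x)\le\nabla f_l(x)'(y-x)+\frac{K_l}{2}\|y-x\|^2. \tag{2.2}
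$$

**Proposition 2.1.** *Under Assumption 1, if $f$ is bounded below and $\mu K<2$, then $\nabla f(x^k)\to0$ for every choice of initial points.*

*Proof.* Fix $n>L$ and a component $l$, and cut the time interval $[l,n]$ at the times when $\nabla f_l$ is evaluated. Each piece $[a,b]$ has $b-a\le L$, and $g_l^k=\nabla f_l(x^a)$ for $a\le k<b$. Since $x^b-x^a=\sum_{k=a}^{b-1}s^k$, the Cauchy–Schwarz inequality gives $\|x^b-x^a\|^2\le L\sum_{k=a}^{b-1}\|s^k\|^2$. Hence, by (2.2),

$$
f_l(x^b)-f_l(x^a)\le\sum_{k=a}^{b-1}\Big[(g_l^k)'s^k+\frac{LK_l}{2}\|s^k\|^2\Big]. \tag{2.3}
$$

Adding over the pieces shows that (2.3) also holds with $a=l$ and $b=n$. Now sum over $l$, and collect the values $f_l(x^l)$ and the terms with $k<L$ into a constant $C$, which does not depend on $n$. By (2.1),

$$
f(x^n)\le C+\sum_{k=L}^{n-1}\Big[(d^k)'s^k+\frac{LK}{2}\|s^k\|^2\Big]
=C-L\Big(\frac1\mu-\frac K2\Big)\sum_{k=L}^{n-1}\|s^k\|^2. \tag{2.4}
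$$

Since $f$ is bounded below and $\mu K<2$, the series $\sum_k\|s^k\|^2$ converges, so $s^k\to0$. Finally, each $g_l^k$ was evaluated at one of the points $x^{k-L+1},\dots,x^k$. Thus (2.1) and Assumption 1 give

$$
\|\nabla f(x^k)\|\le\frac L\mu\|s^k\|+K\sum_{j=k-L+1}^{k-1}\|s^j\|\longrightarrow0.\qquad\square
$$

To pass from the gradients to the iterates, we need only part of the unimodality assumptions of [3].

**Assumption 2.** *The function $f$ attains its global minimum at a point $x^*$, and every sequence $\{t^k\}$ with $\nabla f(t^k)\to0$ converges to $x^*$.*

**Proposition 2.2.** *Under Assumptions 1 and 2, if $\mu K<2$, then $x^k\to x^*$ for every choice of initial points.*

*Proof.* Since $f\ge f(x^*)$, Proposition 2.1 gives $\nabla f(x^k)\to0$. Apply Assumption 2 with $t^k=x^k$. $\square$

**Remark 1.** Proposition 2.2 contains [3, Prop. 2.7] with its entire step size range. Assumption 1 of [3] is our Assumption 1 with all $K_l$ equal to a constant $M_1$, so that $K$ is the constant $M_2=LM_1$ of that paper. Assumptions 3 and 4 of [3] include our Assumption 2. One of the four step size restrictions in [3, Prop. 2.7] is $\mu<1/(M_2M_5)$, where

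$$
M_5\ge3\sqrt{\frac{B_1B_2}{A_1A_2}}\ge3.
$$

Here $0<A_i\le B_i$ are the constants in two-sided quadratic bounds on $f-f(x^*)$ and $\|\nabla f\|^2$ near $x^*$. Every step size admitted there therefore satisfies $\mu K<1/3$. The gradient bound, the Hessian condition, and the other three restrictions on $\mu$ are not needed.

Likewise, Proposition 2.1 contains [3, Prop. 2.4]. The hypotheses of that result include Assumption 1, a lower bound on $f$, and $\mu M_2<1$, and its conclusion is a positive upper bound on $\liminf_k\|\nabla f(x^k)\|$.

### 2.2. Case II: Quadratic Components.

Now let

$$
f_l(x)=\tfrac12x'Q_lx-c_l'x,\qquad l=1,\dots,L, \tag{2.5}
$$

where the $Q_l$ are symmetric, possibly indefinite, and $Q=\sum_lQ_l$ is positive definite. The minimizer of $f$ is $x^*=Q^{-1}\sum_lc_l$. Assumption 1 holds with the operator norms $K_l=\|Q_l\|$, and Assumption 2 holds because $x-x^*=Q^{-1}\nabla f(x)$.

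As in [3], we regard a full cycle as one step of a linear system. Convergence is already known from Proposition 2.2, so the matrix of this system does not have to be computed.

**Proposition 2.3.** *For the components (2.5), if $Q$ is positive definite and $\mu\sum_l\|Q_l\|<2$, then there are $C_0>0$ and $\rho\in(0,1)$, independent of the initial points, such that*

$$
\|x^k-x^*\|\le C_0\,\rho^k\max_{1\le l\le L}\|x^l-x^*\|,\qquad k\ge1.
$$

*Proof.* Put $e^k=x^k-x^*$. Since $\sum_l\nabla f_l(x^*)=0$, iteration (1.2) becomes

$$
e^{k+1}=e^k-\frac\mu L\sum_{j=k-L+1}^kQ_{(j)_L}e^j,\qquad k\ge L.
$$

This recursion is linear and has period $L$. Hence the vectors $E_n=(e^{nL+1},\dots,e^{nL+L})\in\mathbb R^{pL}$ satisfy $E_n=T^nE_0$ for a fixed matrix $T$. The initial points are arbitrary, so Proposition 2.2 gives $T^nE_0\to0$ for every $E_0\in\mathbb R^{pL}$. Thus $T^n\to0$. Choose $m\ge1$ with $\|T^m\|\le1/2$. Then

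$$
\|T^n\|\le2^{-\lfloor n/m\rfloor}\max_{0\le r<m}\|T^r\|,
$$

and the claim follows with $\rho=2^{-1/(mL)}$. $\square$

This is [3, Prop. 2.8], with an explicit range in place of a sufficiently small step size. As in [3], the rate $\rho$ is not explicit. Explicit rates for smaller steps are given in [4, 9].

**Remark 2.** For every $L$ and every $K>0$, the condition $\mu K<2$ in Propositions 2.1–2.3 cannot be relaxed. Take $p=1$, $f_1(x)=Kx^2/2$, and $f_l=0$ for $l>1$, and suppose that $\mu K\ge2$. Choose the initial points so that $x^{L+1}=x^L-\mu Kx^1/L$ is nonzero. For $a=L+1,\,2L+1,\dots$, we have $d^k=Kx^a$ whenever $a\le k<a+L$, and therefore

$$
x^{a+L}=(1-\mu K)\,x^a.
$$

Since $|1-\mu K|\ge1$, neither $x^k$ nor $\nabla f(x^k)$ tends to zero. This shows sharpness in terms of the sum $K$. We do not claim sharpness under the additional requirement that all the $K_l$ be equal.

## 3. Initialization and Order of Processing.

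The initial points enter (2.4) only through the constant $C$, so every initialization proposed in [3, §3] is covered. If $x^1=\dots=x^L$, then $C=f(x^1)$. Under the hypotheses of Proposition 2.1, (2.1) and (2.4) then give

$$
\sum_{k=L}^\infty\|d^k\|^2\le\frac{2L\,\big(f(x^1)-\inf f\big)}{\mu\,(2-\mu K)}.
$$

For $L=1$ this is the classical estimate for steepest descent.

In a distributed implementation the processors might not be visited cyclically. Suppose that, after initialization, each new gradient is still evaluated at the current iterate, and that successive evaluation times of each component differ by at most $N$. The pieces in the proof of Proposition 2.1 then have length at most $N$. The coefficient $L(1/\mu-K/2)$ in (2.4) becomes $L/\mu-NK/2$, and the sum in the last line of the proof runs over the preceding $N-1$ steps. Propositions 2.1 and 2.2 therefore hold for such an order when $\mu K<2L/N$.

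## 4. Application to Sensor Network Estimation.

We close with the consequences for the two examples in [3, §4].

### 4.1. Robust Estimation.

Here $p=1$ and $f_l(x)=\phi(x-y_l)/L$, where $y_l$ is a measurement and

$$
\phi(t)=c^2\Big[\frac{|t|}{c}-\log\Big(1+\frac{|t|}{c}\Big)\Big],\qquad c>0.
$$

The second derivative of $\phi$ is $(1+|t|/c)^{-2}\in(0,1]$, so Assumption 1 holds with $K=1$. The derivative of $f$ is continuous and strictly increasing, with limits $\pm c$ at $\pm\infty$, so Assumption 2 holds as well. By Proposition 2.2, the method converges to the minimizer for all $0<\mu<2$, whatever the measurements and the number of sensors.

### 4.2. Source Localization.

The objective in [3, §4.2] is a sum of squared residuals, and so is nonnegative. As noted there, it satisfies Assumption 1 but is not unimodal. Proposition 2.1 gives $\nabla f(x^k)\to0$ from any initial points when $\mu K<2$. Every limit point of the iterates is then stationary, although it need not be a global minimizer.
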